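# Exact control conditions for strong convergence of a viscosity splitting algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the control sequences for which the viscosity splitting algorithm of Cho, Qin and Wang converges strongly for all solvable problems in all Hilbert spaces. The step sizes may tend to zero, and no regularity is imposed on them or on the anchoring weights. We assume that the steps stay away from their critical upper value and that the averaging parameters stay away from 1. If a strictly pseudocontractive mapping is present, we also assume that its relaxation is nondegenerate and proportional to the step size up to second-order terms. Convergence for all problems is then equivalent to convergence for the rotation generators of the plane. It is also equivalent to nonsummability of the anchoring weights together with the decay of explicit exponential sums. The same criterion, without these side conditions, settles the Halpern-type proximal point algorithm and the Tikhonov regularization of monotone evolution equations. For power-law parameters, we find the exact region of convergence without the proportionality assumption.

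**Keywords:** maximal monotone operator; viscosity approximation; proximal point algorithm; nonlinear ergodic theorem; exponential sum

## 1 Introduction and preliminaries

Throughout, $C$ denotes a nonempty closed convex subset of a real Hilbert space $H$. A mapping $f:C\to C$ is a *contraction* if it has a Lipschitz constant $\varrho<1$. A mapping $A:C\to H$ is *$\alpha$-inverse-strongly monotone*, where $\alpha>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2,\quad \forall x,y\in C.$$
A mapping $S:C\to C$ is *$\kappa$-strictly pseudocontractive*, where $0\le\kappa<1$, if $I-S$ is $\frac{1-\kappa}{2}$-inverse-strongly monotone. Its fixed point set is written $F(S)$. For a maximal monotone operator $B$, we put $J_r=(I+rB)^{-1}$.

Suppose that $\operatorname{Dom}(B)\subset C$ and $Z:=F(S)\cap(A+B)^{-1}(0)\neq\emptyset$. Cho, Qin and Wang [1] studied the process $x_0\in C$,
$$\begin{cases}z_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\\ y_n=J_{r_n}(z_n-r_nAz_n+e_n),\\ x_{n+1}=\beta_nx_n+(1-\beta_n)\big(\gamma_ny_n+(1-\gamma_n)Sy_n\big),\end{cases}\tag{1.1}$$
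with $\sum\|e_n\|<\infty$. They proved strong convergence to the unique point $\bar x=\operatorname{Proj}_Zf(\bar x)$ under the following restrictions: $\alpha_n\to0$ and $\sum\alpha_n=\infty$; $\beta_n$ stays away from $0$ and $1$; $\gamma_n\ge\kappa$ stays away from $1$ and $\gamma_{n+1}-\gamma_n\to0$; and $r_n$ has bounded variation and stays in a compact subset of $(0,2\alpha)$.

The proximal point algorithm [2] need not converge in norm [3]. The anchoring step of Halpern [4] and Moudafi [5] repairs this, and much work has gone into the question of which control sequences are admissible. For the anchored proximal point algorithm, Kamimura and Takahashi [6] and Xu [7] assumed $r_n\to\infty$. This was later relaxed to $\liminf r_n>0$; see Wang and Cui [8], and see [9] for further conditions. The recent preprint [10] treats viscosity iterations with vanishing $r_n$ under smallness conditions on ratios $\alpha_n/r_n^m$, which may fail on sparse sets of indices.

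For the continuous model $0\in x'+Bx+\varepsilon(t)x$, Cominetti, Peypouquet and Sorin [11] proved strong convergence when $\varepsilon\to0$, $\int\varepsilon=\infty$ and $\varepsilon$ has bounded variation. They also showed by a planar example that the last assumption cannot simply be dropped. Parameters that depend on the iterates, as in [12], are a different subject. Here the control sequences are fixed in advance.

In this paper, we replace such sufficient conditions by one that is also necessary. Put
$$\lambda_n=1-\beta_n,\qquad w_n=\lambda_n\alpha_n,\qquad h_n=\lambda_nr_n,\qquad t_n=\sum_{k<n}h_k.$$
Call an interval of integers $[m,l]$ *short* if $\sum_{k=m}^{l-1}(\alpha_k+r_k^2)\le1$. The condition is
$$\sum_{n=0}^\infty\alpha_n=\infty\quad\text{and}\quad\lim_{m\to\infty}\ \sup_{l:\,[m,l]\text{ short}}\Big|\sum_{k=m}^{l}w_ke^{i\omega t_k}\Big|=0\quad\text{for every real }\omega\ne0.\tag{E}$$
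It says that the anchoring weights, placed at the times $t_k$, do not resonate with any frequency. Since $[m,m]$ is short, (E) implies $w_n\to0$. Under the assumptions of Theorem 2.1, which include the parameter range of [1], the process (1.1) converges for all problems exactly when (E) holds. Thus a scalar linear recursion decides strong convergence for nonlinear, set-valued problems in any dimension.

The main tool is a nonlinear ergodic lemma. For unitary groups, Blum and Eisenberg [13] showed that a Fourier condition on the averaging measures characterizes the mean ergodic theorem. The nonlinear theorems of Baillon [14], Brézis and Browder [15] and Bruck [16] use averages that are almost translation invariant, which ours need not be. From that theory we take the idea that inner products along an orbit become stationary. The additional step is to build a test curve from weak limits of the averaged orbit and to pair it with the orbit itself.

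The rest of this section contains the lemmas. Section 2 gives the characterization, two examples and the power-law case. Section 3 treats sums of two operators, the proximal point algorithm and evolution equations.

**Lemma 1.1** [17] *A monotone operator $M$ is maximal if $I+rM$ is onto for some $r>0$. If $M$ is maximal monotone, then $M^{-1}(0)$ is closed and convex, and $0\in Mx$ iff $\langle\zeta,x-p\rangle\le0$ for all $(p,\zeta)\in\operatorname{Graph}(M)$. If $A$ is $\alpha$-inverse-strongly monotone, then $I-rA$ is nonexpansive for $0\le r\le2\alpha$.*

**Lemma 1.2** [7] *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\tau_n)a_n+\tau_nb_n+c_n$, where $\tau_n\in[0,1]$, $\sum\tau_n=\infty$, $\limsup b_n\le0$, $c_n\ge0$ and $\sum c_n<\infty$. Then $a_n\to0$.*

For the next three lemmas, fix $R>0$ and a maximal monotone operator $M$ with $0\in M0$. A *path* on a compact interval is a triple $(X,Y,\eta)$ of $H$-valued functions such that $X$ is Lipschitz, $Y$ and $\eta$ are bounded and strongly measurable, $\|X\|,\|Y\|\le R$, and $\eta\in MY$ almost everywhere. Its *defect* is
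$$D=\|X'+\eta\|+(1+\|X'\|)\|X-Y\|+\langle\eta,Y\rangle.$$
All three terms are nonnegative. Monotonicity gives, for almost all $t,t'$,
$$\langle\eta(t),Y(t')\rangle+\langle\eta(t'),Y(t)\rangle\le D(t)+D(t').\tag{1.2}$$
For a smooth, compactly supported probability density $\varphi$, write $X^\varphi(t)=\int X(t+\sigma)\varphi(\sigma)\,d\sigma$, and likewise for other functions.

**Lemma 1.3** *Every path satisfies the following inequalities almost everywhere on their domains:*

(a) $|(\|X\|^2)'|\le2(1+R)D$;

(b) $\langle X',p\rangle\ge\langle\zeta,X-p\rangle-(1+\|p\|+\|\zeta\|)D$ *for* $(p,\zeta)\in\operatorname{Graph}(M)$;

(c) $\frac{d}{dt}\langle X^\varphi(t),X^\varphi(t+\xi)\rangle\ge-K_\varphi\big(D^\varphi(t)+D^\varphi(t+\xi)\big)$ *for $\xi\in\mathbb R$, where $K_\varphi$ depends only on $R$ and $\varphi$.*

*Proof* Part (a) follows from $\langle X',X\rangle=\langle X',X-Y\rangle+\langle X'+\eta,Y\rangle-\langle\eta,Y\rangle$. Part (b) follows from $-\langle\eta,p\rangle\ge\langle\zeta,Y-p\rangle-\langle\eta,Y\rangle$. For (c), put $t'=t+\xi$ and write
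$$\langle(X^\varphi)'(t),X^\varphi(t')\rangle=\langle(X^\varphi)'(t),(X-Y)^\varphi(t')\rangle+\langle(X'+\eta)^\varphi(t),Y^\varphi(t')\rangle-\langle\eta^\varphi(t),Y^\varphi(t')\rangle.$$
Add the same identity with $t$ and $t'$ exchanged. Then use $\|(X^\varphi)'\|\le R\|\varphi'\|_1$ and (1.2), averaged in both variables. $\square$

The next lemma says that a path of small defect which starts at an approximate zero also ends at one.

**Lemma 1.4** *Let $(X_n,Y_n,\eta_n)$ be paths on $[a_n,b_n]$ with $\int D_n\to0$. Suppose that $(p_n,\zeta_n)\in\operatorname{Graph}(M)$, $\|p_n\|\le R$, $\zeta_n\to0$ and $X_n(a_n)-p_n\to0$. Then*
$$\limsup_{n\to\infty}\langle\zeta,X_n(b_n)-p\rangle\le0,\quad\forall(p,\zeta)\in\operatorname{Graph}(M).$$

*Proof* We omit the index $n$ from the paths. Extend each path to $[a-2,b]$ as follows: $(Y,\eta)=(p_n,\zeta_n)$ on $[a-2,a)$, $X=p_n$ on $[a-2,a-1]$, and $X$ is affine on $[a-1,a]$. We still have $\int D\to0$.

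Take $\varphi$ supported in $[-1,0]$ and positive on $(-1,0)$, and put $q_n=X^\varphi(b)$. Since $X^\varphi(a-1)=p_n$, Lemma 1.3(c) with $\xi=0$ gives $\|q_n\|^2\ge\|p_n\|^2-o(1)$. By Lemma 1.3(a), $\|X\|^2=\|p_n\|^2+o(1)$ uniformly. Hence
$$\int\|X(b+\sigma)-q_n\|^2\varphi(\sigma)\,d\sigma=(\|X\|^2)^\varphi(b)-\|q_n\|^2\to0.$$
We can therefore choose $t'\in[b-\frac34,b-\frac23]$ and $t''\in[b-\frac13,b-\frac14]$ with $X(t')-q_n\to0$ and $X(t'')-q_n\to0$. The means $\bar X,\bar Y,\bar\eta$ over $[t',t'']$ satisfy $\bar X-q_n\to0$, $\bar Y-q_n\to0$ and $\bar\eta\to0$.

Averaging (1.2) in one variable over $[t',t'']$ gives $\langle\eta(t),\bar Y\rangle\le D(t)+o(1)$, uniformly in $t$. Integration over $[t'',b]$ yields $\langle X(b)-X(t''),\bar Y\rangle\ge-o(1)$, that is,
$$\langle X(b),q_n\rangle\ge\|q_n\|^2-o(1).$$
Also $\|X(b)\|^2=\|X(t'')\|^2+o(1)=\|q_n\|^2+o(1)$. Thus $X(b)-q_n\to0$. Finally, integrating Lemma 1.3(b) over $[t',t'']$ gives $\langle\zeta,q_n-p\rangle\le o(1)$. $\square$

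**Lemma 1.5** *Let $(X_n,Y_n,\eta_n)$ be paths on intervals $I_n$ with $\sup_n\int_{I_n}D_n<\infty$. Let $\nu_n$ be probability measures on $I_n$ such that*
$$\sup_{J\text{ an interval}}\Big|\int_Je^{i\omega\tau}\,d\nu_n(\tau)\Big|\to0\quad\text{for every }\omega\ne0.\tag{1.3}$$
*Then every weak cluster point of $\int X_n\,d\nu_n$ belongs to $M^{-1}(0)$.*

*Proof* We may assume that $\int X_n\,d\nu_n\rightharpoonup x^*$. Write $\hat\pi(\omega)=\int e^{i\omega t}d\pi(t)$ for a measure $\pi$.

*Step 1. The measures spread out.* For all $t$ and $L>0$,
$$\nu_n([t,t+L])\le e^{L^2/2}\int e^{-(\tau-t)^2/2}d\nu_n(\tau)\le\frac{e^{L^2/2}}{\sqrt{2\pi}}\int|\hat\nu_n(\omega)|e^{-\omega^2/2}d\omega.$$
The right side is independent of $t$ and tends to $0$. After removing mass $o(1)$ and renormalizing, we may therefore assume that the distance from the support of $\nu_n$ to the endpoints of $I_n$ tends to infinity. By Fubini's theorem, if $\psi_n\ge0$ and $\sup_n\int\psi_n<\infty$, then
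$$\int\!\!\int_{\tau-L}^{\tau+L}\psi_n(t)\,dt\,d\nu_n(\tau)\to0\quad\text{for every }L>0.\tag{1.4}$$

*Step 2. A test curve.* Fix $\delta>0$ and $\varphi$ supported in $[-\delta,\delta]$. Put
$$v_n(t)=\int X_n^\varphi(\tau+t)\,d\nu_n(\tau),\qquad\Gamma_n(t,t')=\int\langle X_n^\varphi(\tau+t),X_n^\varphi(\tau+t')\rangle\,d\nu_n(\tau).$$
These functions are defined on any given compact set for large $n$. They and their first two derivatives are uniformly bounded. Along a subsequence, $v_n(t)\rightharpoonup v(t)$, $v_n'(t)\rightharpoonup v'(t)$ and $\Gamma_n(t,t')\to\Gamma(t,t')$ for all $t,t'\in\mathbb R$. Here $v$ is $C^1$, $\|v\|\le R$, $v'$ is bounded, and $\Gamma$ is a continuous positive semidefinite kernel. Averaging Lemma 1.3(b) and using (1.4), we obtain
$$\langle v'(t),p\rangle\ge\langle\zeta,v(t)-p\rangle,\quad\forall t\in\mathbb R,\ (p,\zeta)\in\operatorname{Graph}(M).\tag{1.5}$$

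*Step 3. A spectral estimate.* Fix $\xi$. The functions $\tau\mapsto\langle X_n^\varphi(\tau),X_n^\varphi(\tau+\xi)\rangle$ are bounded by $R^2$. By Lemma 1.3(c), the negative parts of their derivatives have bounded integrals. Their total variations are therefore bounded in $n$. Applying (1.4) to the absolute values of the derivatives gives $\Gamma(t,t+\xi)=\Gamma(0,\xi)$. By Bochner's theorem, $\Gamma(0,\xi)=\int e^{i\omega\xi}d\mu(\omega)$ for a finite positive measure $\mu$.

For a finitely supported real measure $\pi$, weak lower semicontinuity and Jensen's inequality give
$$\Big\|\int v\,d\pi\Big\|^2\le\iint\Gamma\,d\pi\,d\pi=\int|\hat\pi|^2d\mu.$$
By discretization, this extends to all finite real measures with compact support.

Let $\pi_L$ be the uniform distribution on $[0,L]$. Since $\hat\pi_L\to1_{\{0\}}$ in $L^2(\mu)$, the means $\int v\,d\pi_L$ converge in norm to some $\bar v$. Apply the last inequality to $\pi-\pi(\mathbb R)\pi_L$ and let $L\to\infty$. This yields
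$$\Big\|\int(v-\bar v)\,d\pi\Big\|^2\le\int_{\omega\ne0}|\hat\pi|^2d\mu.\tag{1.6}$$

Averaging (1.5) over $[0,L]$ and letting $L\to\infty$, we find from Lemma 1.1 that $0\in M\bar v$. Taking $(p,\zeta)=(\bar v,0)$ in (1.5) shows that $\langle v,\bar v\rangle$ is nondecreasing. By (1.6), its means over $[0,L]$ and over $[-L,0]$ both tend to $\|\bar v\|^2$. Hence
$$\langle v(t)-\bar v,\bar v\rangle=0,\quad\forall t\in\mathbb R.\tag{1.7}$$

*Step 4. The test curve is constant.* Use (1.5) with $(p,\zeta)=(Y_n(t),\eta_n(t))$. For every $\sigma\in\mathbb R$,
$$\frac{d}{dt}\langle X_n(t),v(t+\sigma)\rangle=\langle X_n'+\eta_n,v\rangle+\langle X_n-Y_n,v'\rangle+\langle Y_n,v'\rangle-\langle\eta_n,v\rangle\ge-KD_n(t),$$
where $K$ does not depend on $n$ or $\sigma$. Fix $t^*\in\mathbb R$ and put $\psi_n=KD_n+|\langle X_n',\bar v\rangle|$. For $\tau\le b$ in $I_n$, it follows that
$$\langle X_n(\tau),v(t^*)-\bar v\rangle\le\langle X_n(b),v(t^*+b-\tau)-\bar v\rangle+\int_\tau^b\psi_n.\tag{1.8}$$
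Lemma 1.3(b) with $(p,\zeta)=(\bar v,0)$ shows that the bounded functions $\langle X_n,\bar v\rangle$ have uniformly bounded variation. Thus $K':=\sup_n\int_{I_n}\psi_n<\infty$.

Let $\nu_n'$ be the distribution of $\tau+t^*+\sigma$, where $\tau$ and $\sigma$ are independent with distributions $\nu_n$ and $\varphi(\sigma)d\sigma$. For large $n$, it is supported in $I_n$ and $\int X_n\,d\nu_n'=v_n(t^*)$. As an average of translates of $\nu_n$, it satisfies (1.3).

Fix $N$, and divide $I_n$ into $N$ intervals $J$ with $\int_J\psi_n\le K'/N$. On each $J$, integrate (1.8) against $\nu_n'$, taking for $b$ the right endpoint of $J$. By (1.6), the first term on the right contributes at most
$$R\Big(\int_{\omega\ne0}\Big|\int_Je^{i\omega\tau}d\nu_n'(\tau)\Big|^2d\mu(\omega)\Big)^{1/2},$$
which tends to $0$ by dominated convergence. Summing over the $N$ intervals and letting $n\to\infty$ gives
$$\langle v(t^*),v(t^*)-\bar v\rangle\le K'/N.$$
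Since $N$ is arbitrary, (1.7) implies $v(t^*)=\bar v$. Thus $v\equiv\bar v$.

*Step 5. Removal of the smoothing.* Let $p\in\operatorname{Dom}(M)$. Lemma 1.3(b) gives $\langle X_n',p\rangle\ge-K_p(1+D_n)$ with $K_p$ independent of $n$ and $\delta$. Compare $X_n(\tau)$ with $X_n^\varphi(\tau+\delta)$ and with $X_n^\varphi(\tau-\delta)$, and integrate against $\nu_n$. By (1.4) and Step 4,
$$|\langle x^*-\bar v,p\rangle|\le2\delta K_p.$$
The point $\bar v$ depends on $\delta$, but it always lies in $M^{-1}(0)$ and has norm at most $R$. Taking a weak cluster point as $\delta\to0$, we obtain $q\in M^{-1}(0)$ with $x^*-q\perp\operatorname{Dom}(M)$.

Let $P$ be the orthogonal projection onto $\operatorname{Dom}(M)^\perp$. Since $PY_n=0$, we have $\|PX_n\|^2\le RD_n$ and $|(\|PX_n\|^2)'|\le2D_n$ almost everywhere. Hence
$$\|PX_n(\tau)\|^2\le(R+2)\int_\tau^{\tau+1}D_n,$$
and (1.4) gives $Px^*=0$. Therefore $x^*-q=P(x^*-q)=0$. $\square$

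## 2 Convergence analysis

Fix $\alpha>0$ and $\kappa\in[0,1)$. By a *problem* we mean any choice of $H,C,A,B,S,f$ as in Section 1 with these two constants, with $\operatorname{Dom}(B)\subset C$ and $Z\ne\emptyset$, together with a point $x_0\in C$ and errors satisfying $\sum\|e_n\|<\infty$.

**Theorem 2.1** *Let the control sequences satisfy:*

(a) $\alpha_n,\beta_n\in[0,1)$, $\limsup\beta_n<1$ *and* $0<r_n\le\bar r<2\alpha$;

(b) $\kappa\le\gamma_n<1$ *and* $\liminf(\beta_n+\gamma_n-\kappa)>0$;

(c) $\inf_n(1-\gamma_n)/r_n>0$ *and* $1-\gamma_n=\theta r_n+O(r_n^2)$ *for some* $\theta>0$.

*Then the following statements are equivalent.*

(i) *For every problem, the sequence generated by (1.1) converges strongly to $\bar x=\operatorname{Proj}_Zf(\bar x)$.*

(ii) *This convergence holds for the problems $H=C=\mathbb R^2\cong\mathbb C$, $A=0$, $S=I$, $f\equiv1$, $x_0=0$, $e_n=0$ and $Bx=i\omega x$, where $\omega\in\mathbb R$.*

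(iii) *Condition (E) holds.*

Restriction (c) is automatic when $\inf r_n>0$ and $\sup\gamma_n<1$. For arbitrary steps, (b) and (c) hold with $\gamma_n=1-\theta r_n$ whenever $0<\theta\bar r<1-\kappa$.

*Proof* Statement (ii) is a special case of (i). Note that $\inf\lambda_n>0$, so $w_n$ and $\alpha_n$ are comparable.

Assume (ii). For the planar problems, (1.1) reads
$$x_{k+1}=x_k-\frac{i\omega h_k}{1+i\omega r_k}x_k+\frac{w_k(1-x_k)}{1+i\omega r_k}.\tag{2.1}$$
For $\omega=0$, we have $\bar x=1$ and $1-x_n=\prod_{k<n}(1-w_k)$. Hence $\sum\alpha_n=\infty$. For $\omega\ne0$, we have $x_k\to0$. Since $r_k$ is bounded, (2.1) gives $w_k\to0$. Whenever $r_k\le1$, (2.1) also gives
$$e^{i\omega t_{k+1}}x_{k+1}-e^{i\omega t_k}x_k=w_ke^{i\omega t_k}+O\big(w_kr_k+(w_k+r_k^2)|x_k|\big),$$
with a constant depending only on $\omega$. Let $[m,l]$ be short, and sum over $m\le k<l$. By the Cauchy–Schwarz inequality,
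$$\Big|\sum_{k=m}^lw_ke^{i\omega t_k}\Big|\le K_\omega\sup_{k\ge m}\big(|x_k|+\sqrt{w_k}\big).\tag{2.2}$$
This proves (iii).

Now assume (iii), and fix a problem. We prove (i) in four steps. The first three use only (a), (b), $\alpha_n\to0$ and $\sum\alpha_n=\infty$, and they are valid for any $\theta>0$. The letter $K$ denotes constants that do not depend on the indices.

*Step 1. Reductions.* Put
$$G=I-S,\qquad s_n=1-\gamma_n,\qquad T_n=I-s_nG,\qquad M=A+B+\theta G.$$
For small $r>0$ and any $x\in H$, the mapping $y\mapsto J_r(x-r(A+\theta G)y)$ is a contraction of $C$. Thus $I+rM$ is onto, and $M$ is maximal monotone.

Clearly $Z\subset M^{-1}(0)$. Conversely, let $0\in Mp$ and $q\in Z$. Monotonicity of $A+B$ gives $\langle Gp,p-q\rangle\le0$, which forces $Gp=0$. Hence $M^{-1}(0)=Z$. After a translation, we may assume that $\bar x=0$. With $u=f(0)$, we then have
$$0\in M0,\qquad\langle u,p\rangle\le0\quad\forall p\in Z.$$

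By Lemma 1.1, $T_n$ and $J_{r_n}(I-r_nA)$ are nonexpansive. The error-free mapping $x_n\mapsto x_{n+1}$ therefore has Lipschitz constant $1-(1-\varrho)w_n$. By Lemma 1.2, the distance between the sequences with and without errors tends to zero. So we may take $e_n=0$. Then
$$\|x_{n+1}\|\le(1-(1-\varrho)w_n)\|x_n\|+w_n\|u\|,$$
and $x_n,y_n,z_n$ are bounded in norm by some $R$.

*Step 2. Energy estimates.* The following three inequalities hold:
$$\begin{aligned}\|z_k\|^2&\le(1-(1-\varrho)\alpha_k)\|x_k\|^2+2\alpha_k\langle u,x_k\rangle+K\alpha_k^2,\\ \|y_k\|^2&\le\|z_k\|^2-\big(1-\tfrac{\bar r}{2\alpha}\big)\|z_k-y_k\|^2,\\ \|T_ky_k\|^2&\le\|y_k\|^2-s_k(\gamma_k-\kappa)\|Gy_k\|^2.\end{aligned}$$
The first follows from $\|z_k-\alpha_ku\|\le(1-(1-\varrho)\alpha_k)\|x_k\|$. The second follows from
$$\langle z_k-y_k,y_k\rangle\ge r_k\langle Az_k-A0,y_k\rangle\ge-\frac{r_k}{4\alpha}\|z_k-y_k\|^2.$$
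The third follows from the inverse-strong monotonicity of $G$. Together they give
$$\|x_{k+1}\|^2\le(1-(1-\varrho)w_k)\|x_k\|^2+2w_k\langle u,x_k\rangle+K\alpha_k^2-\lambda_k\Delta_k,\tag{2.3}$$
where
$$\Delta_k=\big(1-\tfrac{\bar r}{2\alpha}\big)\|z_k-y_k\|^2+s_k(\gamma_k-\kappa)\|Gy_k\|^2+\beta_k\|x_k-T_ky_k\|^2.$$
Choose $K_0$ so large that
$$d_k:=\|x_k\|^2-\|x_{k+1}\|^2+K_0\alpha_k\ge\alpha_k+\lambda_k\Delta_k.$$
For every interval of integers $W$, telescoping gives
$$d(W):=\sum_{k\in W}d_k\le R^2+K_0\sum_{k\in W}\alpha_k.\tag{2.4}$$

Discarding finitely many indices, choose $0<\delta_0\le(1-\kappa)/2$ with $\beta_k+\gamma_k-\kappa\ge2\delta_0$. If $\gamma_k-\kappa\ge\delta_0$, then $s_k\|Gy_k\|^2\le K\Delta_k$. Otherwise $\beta_k\ge\delta_0$ and $s_k\ge\delta_0$, and we use
$$s_k\|Gy_k\|\le\|y_k-z_k\|+K\alpha_k+\|x_k-T_ky_k\|.$$
In both cases,
$$\|z_k-y_k\|+\sqrt{s_k}\,\|Gy_k\|+\|x_k-y_k\|+\|x_{k+1}-y_k\|\le K\sqrt{d_k}.\tag{2.5}$$

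Next, put
$$\eta_k=\frac{z_k-y_k}{r_k}-Az_k+Ay_k+\theta Gy_k\in My_k.$$
Then $x_{k+1}=x_k-h_k\eta_k+g_k$, where
$$g_k=w_k(f(x_k)-x_k)+h_k(Ay_k-Az_k)+\lambda_k(\theta r_k-s_k)Gy_k.$$
Consequently,
$$\|g_k\|\le K\big(d_k+r_k\sqrt{d_k}\big)+|\theta r_k-s_k|\,\|Gy_k\|.\tag{2.6}$$
For fixed $p\in H$, expanding $2\langle x_k-x_{k+1},y_k-p\rangle$ and using (2.5) gives
$$2h_k\langle\eta_k,y_k-p\rangle\le\|x_k-p\|^2-\|x_{k+1}-p\|^2+K_p(d_k+\|g_k\|).\tag{2.7}$$

*Step 3. Reduction to a statement about averages.* Call $\{W_n\}$ a *sequence of windows* if the $W_n$ are finite intervals of integers, $\min W_n\to\infty$ and $\sup_n\sum_{W_n}\alpha_k<\infty$. We show that it suffices to prove
$$\limsup_{n\to\infty}\sum_{k\in W_n}w_k\langle\zeta,x_k-p\rangle\le0\tag{2.8}$$
for all sequences of windows and all $(p,\zeta)\in\operatorname{Graph}(M)$.

First, (2.8) implies
$$\limsup_{n\to\infty}\sum_{k\in W_n}w_k\langle u,x_k\rangle\le0.\tag{2.9}$$
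Indeed, suppose that these sums stay above a positive number along a subsequence. Then $\sum_{W_n}w_k$ is bounded above and away from zero along it. The weighted means of $x_k$ over $W_n$ have a weak cluster point $x^*$ with $\langle u,x^*\rangle>0$. But (2.8) and Lemma 1.1 give $x^*\in Z$, a contradiction.

Now fix $L>1$. For large $n$, let $m=m(n)$ be the least index with $\sum_{k=m}^nw_k\le L$. Then $m\to\infty$, and this sum is at least $L-1$. Iterating (2.3), we obtain
$$\|x_{n+1}\|^2\le e^{-(1-\varrho)(L-1)}R^2+2\sum_{k=m}^n\Pi_kw_k\langle u,x_k\rangle+o(1),\qquad\Pi_k=\prod_{j=k+1}^n(1-(1-\varrho)w_j).$$
The numbers $\Pi_k$ are nonnegative and increase to $\Pi_n=1$. The middle sum is thus a convex combination of the sums $\sum_{k=j}^nw_k\langle u,x_k\rangle$ with $m\le j\le n$. By (2.9), its upper limit is at most zero. Letting $L\to\infty$ gives $x_n\to0$.

*Step 4. Proof of (2.8).* We now use (c), with its value of $\theta$, and (E). By (c) and (2.5), $r_k\|Gy_k\|\le K\sqrt{d_k}$. Therefore
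$$\|g_k\|\le K\big(d_k+r_k\sqrt{d_k}\big),\qquad r_k\|\eta_k\|\le K\sqrt{d_k}.\tag{2.10}$$
Let $X$ be the piecewise affine function with $X(t_k)=x_k$, and let $(Y,\eta)=(y_k,\eta_k)$ on $[t_k,t_{k+1})$. By (2.5), (2.10) and (2.7) with $p=0$, the defect of this path satisfies
$$\int_{t_k}^{t_{k+1}}D\le K\big(d_k+r_k\sqrt{d_k}\big).\tag{2.11}$$

Fix a sequence of windows, a pair $(p,\zeta)\in\operatorname{Graph}(M)$ and $\delta>0$. Divide $W_n$ from left to right into blocks $Q=[m,l]$, each as long as possible subject to $\sum_{k=m}^{l-1}r_k^2\le1$. Every block except possibly the last has $\sum_Qr_k^2>1$.

For $\varepsilon\in(0,1)$, call a block $Q$ *quiet* if it has a predecessor $Q^-$ in $W_n$ and $d(Q^-)+d(Q)\le\varepsilon$. By (2.4), the number of other blocks is at most some $N_\varepsilon$ independent of $n$.

Let $k$ belong to a quiet block $Q$. If the last step size in $Q^-$ exceeds $1$, let $j$ be the last index of $Q^-$. Otherwise let $j$ minimize $\|\eta_j\|$ over $Q^-$. In either case, (2.10) gives $\|\eta_j\|\le K\sqrt\varepsilon$, and the squares of the step sizes with indices strictly between $j$ and $k$ sum to at most $3$. By (2.5), (2.11) and the Cauchy–Schwarz inequality,
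$$\|X(t_{j+1})-y_j\|\le K\sqrt\varepsilon,\qquad\int_{t_{j+1}}^{t_k}D\le K\sqrt\varepsilon.$$
Hence we can fix $\varepsilon$ so small that $\langle\zeta,x_k-p\rangle\le\delta$ for all indices $k$ in all quiet blocks. Otherwise a sequence of counterexamples with $\varepsilon\to0$ would contradict Lemma 1.4.

Next, let $Q_n=[m_n,l_n]$ be any block of $W_n$. We claim that
$$\limsup_{n\to\infty}\sum_{k\in Q_n}w_k\langle\zeta,x_k-p\rangle\le0.\tag{2.12}$$
If not, pass to a subsequence along which these sums stay above a positive number. Then $\sum_{Q_n}w_k$ is bounded above and away from zero. Let $\nu_n$ be the probability measure on $I_n=[t_{m_n},t_{l_n}]$ that gives $t_k$ a mass proportional to $w_k$, for $k\in Q_n$.

By (2.4) and (2.11), $\int_{I_n}D$ is bounded. Since $\sum_{k=m_n}^{l_n-1}(\alpha_k+r_k^2)$ is bounded, every subinterval of $Q_n$ is a disjoint union of a bounded number of short intervals. Thus (E) implies (1.3). By Lemma 1.5, every weak cluster point $x^*$ of $\int X\,d\nu_n$ is a zero of $M$, and so $\langle\zeta,x^*-p\rangle\le0$. This contradiction proves (2.12).

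Apply (2.12) to the block of $W_n$ with the largest sum. The blocks that are not quiet number at most $N_\varepsilon$, so their total contribution has upper limit at most zero. The quiet blocks contribute at most $\delta\sup_n\sum_{W_n}w_k$. Since $\delta$ is arbitrary, (2.8) follows. $\square$

The boundedness of $r_n$ was used in (iii)$\Rightarrow$(i) only for the terms containing $A$ or $G$. If $A=0$ and $S=I$, that implication holds for arbitrary $r_n>0$, by the same proof with $1-\bar r/(2\alpha)$ replaced by $1$. We use this in Theorem 3.2.

Conditions of the familiar kinds are special cases of (E).

**Corollary 2.2** *Assume (a)–(c) and $\sum\alpha_n=\infty$, and put $\varepsilon_n=\alpha_n/r_n$. Then (1.1) converges strongly to $\bar x$ for every problem in each of the following cases:*

(1) $\alpha_n/r_n^2\to0$;

(2) $\varepsilon_n\to0$, *and $|\varepsilon_{n+1}-\varepsilon_n|$ is summable or is $o(\alpha_n+r_n^2)$.*

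*Proof* In case (1), the sum of $w_k$ over a short interval $[m,l]$ tends to zero as $m\to\infty$. In case (2), write
$$w_ke^{i\omega t_k}=\frac{\varepsilon_k}{i\omega}\big(e^{i\omega t_{k+1}}-e^{i\omega t_k}\big)+O(\varepsilon_kr_k^2)$$
and sum by parts. $\square$

Case (1) contains Theorem 2.1 of [1], without its two assumptions on the variation of $\gamma_n$ and $r_n$. The following examples show that the size of $\alpha_n/r_n$ does not decide convergence.

**Example 2.3** Let $\beta_n=0$ and $\gamma_n=1-\theta r_n$, where $0<\theta\bar r<1-\kappa$.

(1) Take $r_n=\bar r(n+1)^{-2/3}$. For large $j$, let $n_j$ be the first index with $t_{n_j}\ge j^{3/2}$, and put $\alpha_{n_j}=1/j$. Let all other $\alpha_n$ be zero. Then $r_{n_j}$ is of order $j^{-3}$, so $\alpha_n/r_n\to\infty$ along the whole support of $\{\alpha_n\}$.

For $\omega\ne0$, van der Corput's second derivative estimate [18] gives $\sum_{j\le N}e^{i\omega j^{3/2}}=O(N^{3/4})$. Since $t_{n_j}=j^{3/2}+O(j^{-3})$, the series $\sum\alpha_ke^{i\omega t_k}$ converges. Thus (E) holds, and the algorithm converges for every problem. If $j^{3/2}$ is replaced by $j^2$, then (E) fails at $\omega=2\pi$.

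(2) For large $n$, take
$$r_n=\log\Big(1+\frac1n\Big),\qquad\alpha_n=\frac{2+\cos\log n}{n\log n}.$$
Both sequences decrease, $\sum\alpha_n=\infty$ and $\alpha_n/r_n\to0$. Here $t_n-\log n$ is eventually constant. On a maximal short interval $[m,l]$, comparison with integrals gives
$$1+o(1)=\sum_{k=m}^l\alpha_k=2\int_{\log m}^{\log l}\frac{dt}{t}+o(1),\qquad\sum_{k=m}^l\alpha_ke^{i\log k}=\frac12\int_{\log m}^{\log l}\frac{dt}{t}+o(1).$$
The last sum tends to $1/4$. So (E) fails, and the algorithm fails on a planar problem.

Restriction (c) cannot be omitted from Theorem 2.1. We do not characterize arbitrary irregular sequences outside (c), but the next result is sharp for power laws.

**Theorem 2.4** *Assume (a) and (b) of Theorem 2.1. Suppose that $\sum\alpha_n=\infty$, that $\{\alpha_n/r_n\}$ has bounded variation, and that*
$$\frac{\alpha_n}{1-\gamma_n}\to0,\qquad\frac{\alpha_n(1-\gamma_n)}{r_n^2}\to0.$$
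*Then (1.1) converges strongly to $\bar x$ for every problem.*

*Proof* The two limits imply $\alpha_n\to0$ and $\varepsilon_n:=\alpha_n/r_n\to0$. Steps 1–3 above therefore apply with $\theta=1$, and it remains to verify (2.8).

Fix a sequence of windows and $(p,\zeta)\in\operatorname{Graph}(M)$. Multiply (2.7) by $\varepsilon_k$, and use monotonicity, (2.5) and (2.6). This gives
$$2w_k\langle\zeta,x_k-p\rangle\le\varepsilon_k\big(\|x_k-p\|^2-\|x_{k+1}-p\|^2\big)+K\varepsilon_kd_k+K\Big(\frac{\alpha_k}{\sqrt{s_k}}+\frac{\alpha_k\sqrt{s_k}}{r_k}\Big)\sqrt{d_k}.$$
Sum over $W_n$. The first terms contribute $o(1)$ by summation by parts, and the second terms contribute $o(1)$ by (2.4). The last terms contribute at most
$$K\Big(\sum_{k\in W_n}\alpha_k\Big(\frac{\alpha_k}{s_k}+\frac{\alpha_ks_k}{r_k^2}\Big)\Big)^{1/2}d(W_n)^{1/2}\to0.\qquad\square$$

**Corollary 2.5** *Let $\beta_n\in[0,1)$ with $\limsup\beta_n<1$, and let*
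$$\alpha_n=\frac{\alpha_*}{(n+1)^a},\qquad r_n=\frac{r_*}{(n+1)^b},\qquad1-\gamma_n=\frac{s_*}{(n+1)^c},$$
*where $a>0$, $b,c\ge0$, $\alpha_*\in(0,1)$, $r_*\in(0,2\alpha)$ and $s_*\in(0,1-\kappa)$. Then (1.1) converges strongly to $\bar x$ for every problem iff*
$$\max\{c,\,2b-c\}<a\le1.$$

*Proof* These inequalities imply $a>b$, so Theorem 2.4 gives sufficiency. For necessity, take $A=0$, $f\equiv1$, $x_0=0$ and $e_n=0$. The problem $H=C=\mathbb R$, $B=0$, $S=I$ shows that $\sum\alpha_n=\infty$, so $a\le1$.

Next take $H=C=\mathbb R$, $B=0$ and $S=0$. Then $x_n\to0$ and
$$x_{n+1}-x_n=\lambda_n\big((1-s_n)\alpha_n(1-x_n)-s_nx_n\big).$$
If $c\ge a$, the right side eventually exceeds a positive multiple of $\alpha_n$, which is impossible. Hence $c<a\le1$.

Finally take $H=C=\mathbb C$, $Bx=ix$ and $Sx=\operatorname{Re}x$. Then $x_n\to0$, $z_n\to0$ and $y_n=z_n/(1+ir_n)$. It follows that
$$|\operatorname{Im}x_{n+1}|\le(1-\lambda_ns_n)|\operatorname{Im}x_n|+\lambda_nr_n|z_n|.$$
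Put $\chi_n=|\operatorname{Im}x_n|\,s_n/r_n$. Consecutive values of $s_n/r_n$ have ratio $1+O(1/n)=1+o(s_n)$. Thus, for large $n$,
$$\chi_{n+1}\le(1-\lambda_ns_n/2)\chi_n+2\lambda_ns_n|z_n|,$$
and Lemma 1.2 gives $\chi_n\to0$. Therefore
$$\operatorname{Re}(x_{n+1}-x_n)=\lambda_n\big(\alpha_n(1+o(1))+o(r_n^2/s_n)\big).$$
If $2b-c\ge a$, this contradicts $\sum\alpha_n=\infty$ again. $\square$

For given $b$, the range of admissible $a$ is largest when $c=b$, which is the coupling in (c). With constant $\gamma_n$ one needs $a>2b$, although (E) holds whenever $b<a\le1$. So applying $S$ more strongly can destroy convergence. The last planar problem shows why: frequent projection freezes the rotation, as in the quantum Zeno effect [19].

## 3 Applications

For zeros of a sum of two operators, restrictions (b) and (c) disappear.

**Theorem 3.1** *Assume (a) of Theorem 2.1. The process*
$$z_n=\alpha_nf(x_n)+(1-\alpha_n)x_n,\qquad x_{n+1}=\beta_nx_n+(1-\beta_n)J_{r_n}(z_n-r_nAz_n+e_n)$$
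*converges strongly to $\bar x=\operatorname{Proj}_{(A+B)^{-1}(0)}f(\bar x)$ for every problem with $S=I$ iff (E) holds.*

*Proof* When $S=I$, the process (1.1) does not depend on $\gamma_n$. Apply Theorem 2.1 with $\kappa=0$ and $\gamma_n=1-r_n/(2\bar r)$, noting that the problems in (ii) have $S=I$. $\square$

For the Halpern-type proximal point algorithm, no assumption on the positive step sizes is needed.

**Theorem 3.2** *Let $\alpha_0=0$, $\alpha_n\in[0,1)$ and $r_n>0$. The process*
$$z_{n+1}=\alpha_{n+1}u+(1-\alpha_{n+1})J_{r_n}z_n$$
*converges strongly to $\operatorname{Proj}_{B^{-1}(0)}u$ for every Hilbert space $H$, every maximal monotone $B$ with a zero and all $u,z_0\in H$ iff (E) holds with $\beta_n=0$.*

*Proof* Put $x_0=z_0$ and $x_{n+1}=J_{r_n}z_n$. This is (1.1) with $C=H$, $A=0$, $S=I$, $f\equiv u$ and $\beta_n=0$. If (E) holds, the observation after the proof of Theorem 2.1 gives $x_n\to\operatorname{Proj}_{B^{-1}(0)}u$. Since $\alpha_n\to0$, the sequence $z_n$ has the same limit.

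Conversely, consider the planar problems with $u=1$ and $z_0=0$. The case $\omega=0$ gives $\sum\alpha_n=\infty$. For $\omega\ne0$, we have $|x_{n+1}|\le|z_n|\to0$. Then $\alpha_n(1-x_n)=z_n-x_n\to0$, so $\alpha_n\to0$. The derivation of (2.2) uses only step sizes $r_k\le1$, so it applies and yields (E). $\square$

Finally, we determine the admissible regularization functions for the evolution equation
$$x'(t)+Bx(t)\ni\varepsilon(t)\big(f(x(t))-x(t)\big).\tag{3.1}$$
The case $f=0$ is the equation studied in [11]. Solutions are weak solutions in the sense of Brézis.

We use two facts from [20, Chapter III]. On a compact interval, a weak solution of $x'+Bx\ni g$, with $g\in L^1$, is a uniform limit of Lipschitz solutions whose right-hand sides tend to $g$ in $L^1$. Moreover, for $p\in B^{-1}(0)$ and $a\le b$, it satisfies
$$\|x(b)-p\|^2\le\|x(a)-p\|^2+2\int_a^b\langle g,x-p\rangle\,dt.$$

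**Theorem 3.3** *Let $\varepsilon:[0,\infty)\to[0,\infty)$ be locally integrable. The following statements are equivalent.*

(i) *For every Hilbert space $H$, every maximal monotone $B$ with a zero and every contraction $f:H\to H$, each solution of (3.1) converges strongly to $\bar x=\operatorname{Proj}_{B^{-1}(0)}f(\bar x)$.*

(ii) *$\int_0^\infty\varepsilon=\infty$ and, for every real $\omega\ne0$,*
$$\lim_{a\to\infty}\sup\Big\{\Big|\int_a^b\varepsilon(t)e^{i\omega t}dt\Big|:b\ge a,\ \int_a^b\varepsilon\le1\Big\}=0.$$

*Proof* Assume (i), and take $H=\mathbb C$, $Bx=i\omega x$, $f\equiv1$ and $x(0)=0$. Then
$$(e^{i\omega t}x)'=\varepsilon e^{i\omega t}(1-x).$$
For $\omega=0$, convergence to $1$ forces $\int\varepsilon=\infty$. For $\omega\ne0$, the supremum in (ii) is at most $3\sup_{t\ge a}|x(t)|$, which tends to zero.

Assume (ii). Translate so that $\bar x=0$, and put $u=f(0)$. In the sense of measures,
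$$(\|x\|^2)'\le-2(1-\varrho)\varepsilon\|x\|^2+2\varepsilon\langle u,x\rangle.\tag{3.2}$$
In particular, $x$ is bounded.

Let $I_n$ be compact intervals with $\min I_n\to\infty$ and $\sup_n\int_{I_n}\varepsilon<\infty$. On $I_n$, choose a Lipschitz solution $X_n$ of $X_n'+BX_n\ni g_n$ with $\|X_n-x\|\le1/n$ and $\sup_n\int_{I_n}\|g_n\|<\infty$. Then $(X_n,X_n,g_n-X_n')$ is a path for $M=B$. Its defect is
$$\|g_n\|+\langle g_n,X_n\rangle-\tfrac12(\|X_n\|^2)',$$
whose integral is bounded in $n$.

Along any subsequence on which $\int_{I_n}\varepsilon$ stays away from zero, the normalized measures $\varepsilon(t)\,dt$ on $I_n$ satisfy (1.3). Lemma 1.5 shows that the weak cluster points of the corresponding means of $x$ lie in $B^{-1}(0)$. Since $\langle u,p\rangle\le0$ on this set,
$$\limsup_{n\to\infty}\int_{I_n}\varepsilon\langle u,x\rangle\,dt\le0.\tag{3.3}$$

Fix $L>0$. For large $b$, choose $a<b$ with $\int_a^b\varepsilon=L$. Then $a\to\infty$ as $b\to\infty$, and (3.2) gives
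$$\|x(b)\|^2\le e^{-2(1-\varrho)L}\|x(a)\|^2+2\int_a^be^{-2(1-\varrho)\int_t^b\varepsilon}\,\varepsilon(t)\langle u,x(t)\rangle\,dt.$$
The exponential weight increases to $1$. The last integral is therefore an average of the integrals $\int_\tau^b\varepsilon\langle u,x\rangle\,dt$ with $a\le\tau\le b$. By (3.3), its upper limit is at most zero. Letting $L\to\infty$ proves (i). $\square$
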